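\documentclass[twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\title{Learning Acyclic Inhibition Cascades of Arbitrary Depth through Group Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group testing with inhibitors usually assumes that an inhibitor cannot itself be blocked. Here inhibitors may be blocked by further items, those by still others, and so on along an unknown directed acyclic graph. At most $k$ of the $n$ items take part in this cascade, and a test shows only whether some defective remains unblocked. Depth two contains the Immune-Defectives Graph model of Ganesan, Jaggi and Saligrama, who left the cancellation of inhibitors open. We characterize the edges that tests can detect and recover all of them, at any depth, with $O(k\log n+k^2\log(1/\epsilon))$ noiseless adaptive tests and error probability $\epsilon\le 1/3$. From depth three onward this is order optimal whenever $\log(1/\epsilon)=O(\log(2n/k))$. For constant $\epsilon$ it meets the counting bound for depth two. We also quantify the need for adaptivity. For fixed depth $h\ge3$, $k\le n^{1-\Omega(1)}$ and $\epsilon=n^{-\Theta(1)}$, the optimal number of tests in $t$ stages is $\Theta(k^{1+\lceil (h-1)/t\rceil}\log n)$, provided that $t\le 2(h-1)/3$ or $t\ge h-1$. This holds with or without independent noise of a constant rate. Finally, $2^{\Omega(k)}$ adaptive tests become necessary if some items are blocked only by two inhibitors together, or if cycles are allowed and a positive outcome requires a defective that is forced to be unblocked.
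\end{abstract}

\section{Introduction}\label{sec1}
Pooled screening of a chemical or biological library saves tests, but the substances in a pool can interfere with each other. A blocker can mask an active compound \cite{Xie}, and a candidate drug can suppress a pathogenic protein. The interference need not stop there. A second substance may neutralize the drug and restore the activity of the protein, and a third may neutralize the second. The effect of adding a substance then depends on a whole cascade of interactions. The experimenter does not know which substances take part in the cascade, and sees one bit per pool.

The first level of interference was modelled by Farach et al.\ \cite{Farach}, who added inhibitors to Dorfman's group testing problem \cite{Dorfman}. In their model each inhibitor blocks all defectives. Ganesan, Jaggi and Saligrama \cite{GJS} made the interactions specific and asked that they be learned. In their Immune-Defectives Graph (IDG) model, a hidden bipartite graph records which of $r$ inhibitors block which of $d$ defectives. They recover it from $n$ items with $O((r+d)^2\log n)$ tests in one stage, or $O(rd\log n)$ tests in two. The first open direction listed in \cite{GJS} is to let other items cancel the inhibitors. Inhibition with unknown thresholds and noisy outcomes are also raised there.

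We formalize cancellation by applying the rule of \cite{GJS} to every item: an item in the pool is expressed unless an expressed item inhibits it. Any acyclic pattern of inhibition is allowed. The following example shows two difficulties that the IDG model does not have.

\begin{example}\label{ex1}
Let $u$ and $u'$ be defectives, let $s$ inhibit both, and let $a$ inhibit $s$ and $u$. Adding $a$ turns the pool $\{u\}$ from positive to negative, but turns $\{u',s\}$ from negative to positive. So an item has no fixed sign. Further, the pool $\{u,s,a\}$ is negative whether or not $a$ inhibits $s$. That edge can be seen only through $u'$, and without $u'$ no test would detect it.
\end{example}

In a deep cascade there can be exponentially many routes from an item to the defectives, and an edge may be detectable along only one of them. We show that the cascade can nevertheless be learned efficiently. At constant error probability, the worst-case number of adaptive tests is of the same order as for a bipartite graph on as many items. The cost of depth lies in the number of stages.

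{\it Notations:} Logarithms written $\log$ are binary, and $\ln$ is the natural logarithm. Entropy is denoted by $H(\cdot)$. A Bernoulli$(p)$ subset of a set contains each element independently with probability $p$.

\section{The Cascade Model}\label{sec2}
Let $\mathcal W=\{1,\dots,n\}$ be the set of items. It is convenient to add a vertex $\rho$, the \emph{reporter}, which is present in every test and is inhibited by the defectives.

\begin{definition}
A \emph{cascade} is a directed acyclic graph $G$ on $\mathcal W\cup\{\rho\}$ with no edge leaving $\rho$. If $w\to v$ is an edge, $w$ is an \emph{inhibitor} of $v$. The inhibitors of $\rho$ are the \emph{defectives}. When a pool $S\subseteq\mathcal W$ is tested, a vertex is \emph{expressed} if it lies in $S\cup\{\rho\}$ and has no expressed inhibitor. Otherwise it is \emph{silent}. The outcome $f_G(S)$, or simply $f(S)$, is $1$ if some defective is expressed and $0$ otherwise.
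\end{definition}

The states are well defined because $G$ is acyclic, and $f(S)=1$ exactly when $\rho$ is silent.

A \emph{path} of length $\ell\ge0$ is a sequence $P=(p_0,\dots,p_\ell)$ with $p_0=\rho$ and $p_i\to p_{i-1}$ for $1\le i\le\ell$. Its \emph{top} is $p_\ell$. It is a \emph{chain} if $G$ has no other edge among its vertices. We identify a path with the pool $\{p_1,\dots,p_\ell\}$, and write $P+w$ for $P$ with the item $w$ appended.

An item is \emph{relevant} if it is the top of some path. Inhibitors of relevant items are relevant, so the other items never affect an outcome. The \emph{depth} of $G$ is the greatest length of a path. Let $\mathcal G(n,k,h)$ be the class of cascades with at most $k\le n$ relevant items and depth at most $h$. Taking $h=k$ leaves the depth unrestricted. The IDG model is contained in $\mathcal G(n,r+d,2)$, and items that cancel inhibitors first appear at depth three.

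\begin{definition}
A path $(p_0,\dots,p_\ell)$ is \emph{$w$-free} if the item $w$ inhibits none of $p_0,\dots,p_{\ell-1}$. Let $d_w(v)$ be the least length of a $w$-free path with top $v$, or $\infty$ if there is none. An edge $w\to v$ is \emph{visible} if $d_w(v)<\infty$. The cascade formed by the visible edges is denoted by $G^*$.
\end{definition}

Note that a $w$-free path cannot contain $w$. Theorem \ref{thm-basic} shows that $G^*$ is exactly what tests can determine. The goal is therefore to output $\hat G$ such that
\begin{equation}\label{eq-metric}
\max_{G\in\mathcal G(n,k,h)}\Pr\{\hat G\ne G^*\}\le\epsilon ,
\end{equation}
where $0<\epsilon\le1/3$. A design knows $n,k,h$ and may be randomized. Its number of tests $T$ is counted in the worst case. In a $t$-stage design, the pools of a stage may depend only on outcomes from earlier stages. Tests are noiseless unless we speak of \emph{noise $\nu$}, which means that outcomes are flipped independently with probability $\nu<1/2$. The error criterion of \cite{GJS} corresponds to $\epsilon=n^{-\delta}$ with fixed $\delta>0$.

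Our results are as follows.
\begin{itemize}
\item At every depth, $O(k\log n+k^2\log(1/\epsilon))$ adaptive tests suffice (Theorem \ref{thm-adaptive}). For $h,k\ge3$ this is order optimal whenever $\log(1/\epsilon)=O(\log(2n/k))$ (Theorem \ref{thm-LBadaptive}).
\item For all $h\ge2$ and $t\ge1$, and any fixed noise level, $O((4k)^{1+\lceil(h-1)/t\rceil}\log(n/\epsilon))$ tests suffice in $t$ stages (Theorem \ref{thm-stages}). The matching lower bounds are shown in Table \ref{tab}. For $h\le k^{1-\Omega(1)}$, a number of tests polynomial in $k$ requires $\Omega(h)$ stages (Theorem \ref{thm-LBstages}).
\item Allowing inhibition thresholds equal to two, or allowing cycles under the rule stated in Section \ref{sec4}, makes the number of tests exponential in $k$ (Theorem \ref{thm-limits}).
\end{itemize}
All our algorithms run in time polynomial in $n$ and the number of tests.

\begin{table}[t]
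\centering
\caption{Optimal number of tests for fixed $h\ge3$, $3\le k\le n^{1-\gamma}$ and $\epsilon=n^{-\delta}$, with $\gamma,\delta>0$ and the noise level fixed}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|}
\hline
Stages & Tests\\
\hline
$t=1$ & $\Theta(k^h\log n)$\\
$1\le t\le 2(h-1)/3$ & $\Theta(k^{1+\lceil(h-1)/t\rceil}\log n)$\\
$2(h-1)/3<t<h-1$ & $\Omega(k^2\log n)$ and $O(k^3\log n)$\\
$t\ge h-1$ & $\Theta(k^2\log n)$\\
\hline
\end{tabular}
\end{table}

\subsection{Prior Works}
Classification of the items in the model of \cite{Farach} has been studied with zero error \cite{CCF} and with small error \cite{GEJS}. Other variants require several inhibitors to mask a pool \cite{DV}, or leave the masking rule unspecified and ask only for the defectives \cite{HC}. A broad framework is given in \cite{Bui}, and recent constructions for inhibitors among complexes in \cite{MF}. We know of no group testing result that learns a graph in which inhibitors are themselves inhibited.

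The closest work outside group testing concerns circuits with manipulable wires. A cascade is a circuit of NOR gates, and leaving an item out of the pool fixes its gate to zero. Akutsu et al.\ \cite{Akutsu} studied the identification of Boolean gene networks under such interventions when the states of all genes are observed. Angluin, Aspnes, Chen and Wu \cite{AACW} introduced value injection queries, which fix any set of wires to chosen values and observe only the output. They learn circuits of logarithmic depth and constant fan-in, and AND/OR/NOT circuits of constant depth, in polynomial time. They also prove that AND/OR circuits of unbounded depth and fan-in require exponentially many queries. The algorithms of \cite{AACR} allow any depth, but are exponential in the fan-in and in a parameter that measures shortcut edges.

Observing a wire along a single path is the test path method of \cite{AACW,AACER}, and we use that idea. Angluin, Aspnes and Reyzin \cite{AAR} learn independent cascade networks, in which edges activate their targets, with $O(n^2)$ queries that return exact activation probabilities. Our setting has unrestricted depth, fan-in and shortcuts, and a test can only omit items and return one bit. In addition, the relevant items must be found within a much larger population.

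Finding a relevant variable by bisection is standard \cite{BHL}. For arbitrary functions of $k$ relevant variables, however, learning requires a number of queries exponential in $k$ \cite{Dam}. Our majority estimates are in the spirit of column matching \cite{CJSA}. Lemma \ref{lem-hide} is an entropy form of the counting argument for approximate membership testers \cite{Carter}, and the lower bound on stages follows the general plan of pointer chasing arguments \cite{NW}.

\section{Pooling Designs and Decoding Algorithms}\label{sec3}
We describe three designs. The basic design uses $n^2$ tests. The adaptive design finds the relevant items and then applies the basic design to them. The $t$-stage design simulates several rounds of the basic design in each stage. All three rest on the next lemma. We say that $w$ \emph{extends} a chain $P$ if $P$ is $w$-free and $w$ inhibits its top.

\begin{lemma}\label{lem-chain}
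(a) A chain of length $\ell$ has outcome $\ell\bmod2$.

(b) A shortest $w$-free path with a given top is a chain.

(c) Let $P$ be a $w$-free chain. Then $w$ extends $P$ if and only if $f(P+w)\ne f(P)$, and in that case $P+w$ is a chain.
\end{lemma}
\begin{IEEEproof}
(a) The top is expressed and the states alternate.

(b) An edge $p_i\to p_j$ with $j>i$ would close a cycle. One with $j<i-1$ would give a shorter $w$-free path with the same top.

(c) If $w$ inhibits the top, an edge from $P$ to $w$ would close a cycle. So $P+w$ is a chain and (a) applies. Otherwise $w$ inhibits no vertex of $P$ and leaves the outcome unchanged.
\end{IEEEproof}

{\it Basic pooling design:}
Each item $w$ runs its own breadth-first search from the reporter, and does not search beyond the vertices that it inhibits. The searches advance together and share one list of recorded edges. The search of $w$ keeps layers $L_w^0,L_w^1,\dots$ and a path $P_w(v)$ for each vertex $v$ in a layer. Initially $L_w^0=\{\rho\}$ and $P_w(\rho)=(\rho)$. For $\ell=0,\dots,h-1$, round $\ell+1$ has two steps.
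\begin{enumerate}
\item For every $w$ and every $v\in L_w^\ell$, test $P_w(v)+w$. Record the edge $w\to v$ if the outcome differs from $\ell\bmod 2$.
\item For every $w$, call $v\in L_w^\ell$ \emph{passable} if $w\to v$ is not recorded. Let $L_w^{\ell+1}$ consist of the items $x$ that lie in no earlier layer of $w$ and have a recorded edge to a passable $v\in L_w^\ell$. Set $P_w(x)=P_w(v)+x$ for the least such $v$.
\end{enumerate}
The output is the set of recorded edges.

\begin{example}
In Example \ref{ex1}, round 1 records $u\to\rho$ and $u'\to\rho$. Round 2 records $s\to u$, $s\to u'$ and $a\to u$. Now $u$ is not passable for $a$, so the search of $a$ reaches $s$ through $u'$. In round 3 the pool $\{u',s,a\}$ is positive, and $a\to s$ is recorded.
\end{example}

{\it Adaptive pooling design:}
Let $\eta=\epsilon/36$. The design keeps a set $U$ of items not yet found to be relevant, initially $\mathcal W$. It uses two procedures, each applied to a pool $P$ whose outcome is known.

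\textsc{Probe}$(P)$: Let $\lambda^*$ be the power of two with $k\le\lambda^*<2k$. For each $\lambda\in\{1,2,4,\dots,\lambda^*\}$, draw
\begin{equation}\label{eq-probe}
\left\lceil4\lambda\ln\frac{16k^2}{\eta\lambda^2}\right\rceil
\end{equation}
independent Bernoulli$(1/(2\lambda))$ subsets $R$ of $U$, and test each $P\cup R$. The call \emph{hits} if some $R$ has $f(P\cup R)\ne f(P)$. Otherwise it \emph{misses}.

\textsc{Extract}$(P,R)$: This follows every hit. Start with $F=\emptyset$, and repeat the following while $f(P\cup F)=f(P)$. Consider the nested pools obtained from $P\cup F$ by adding the items of $R\setminus F$ one at a time. The first and last have different outcomes. By bisection, find two consecutive pools with different outcomes, and move the item in which they differ from $U$ to $F$.

The design grows a tree, initially $\{\rho\}$. Write $P(v)$ for the tree path from $\rho$ to $v$. The tree vertices $v$ are processed in order of arrival as follows.
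\begin{enumerate}
\item Call \textsc{Probe}$(P(v))$. If it misses, go to Step 3. If it hits, extract $F$ and test $P(v)+x$ for each $x\in F$. Choose $w\in F$ with $f(P(v)+w)\ne f(P(v))$. If there is none, declare an error.
\item Call \textsc{Probe}$(P(v)+w)$ repeatedly, extracting after each hit, until it misses. Return to Step 1.
\item For each item $x\notin U$ outside the tree, test $P(v)+x$. Make $x$ a child of $v$ if the outcome differs from $f(P(v))$.
\end{enumerate}
When all tree vertices have been processed, run the basic design on $\mathcal W\setminus U$.

\begin{remark}
An item with about $k$ undiscovered inhibitors is hard to express, and one call of \textsc{Probe} may miss it with probability of order $\epsilon$. A union bound over all calls would cost an extra $k^2\log k$ tests. Step 2 avoids this cost. Once a hard item is found, most of its inhibitors leave $U$, so only a few calls can be hard.
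\end{remark}

{\it $t$-stage pooling design:}
Let $b=\lceil(h-1)/t\rceil$. For a pool $B$ and an integer $c\ge0$, the \emph{block} $(B,c)$ consists of
\[
T_c=\left\lceil\frac{8(4k)^c}{(1-2\nu)^2}\ln\frac{n^2}{\epsilon}\right\rceil
\]
tests $B\cup R$, where the sets $R$ are independent Bernoulli$(1/(4k))$ subsets of $\mathcal W$. For any $X$ with $|X|\le c$, the block estimates $f(B\cup X)$ by the majority outcome among its tests with $R\supseteq X$. Ties are broken arbitrarily.

We run the basic design on these estimates. We also maintain the search of a dummy item $*$, which is never tested and has no recorded edge. The first stage is the block $(\emptyset,b+1)$, and it supplies rounds $1,\dots,b+1$. Suppose that rounds $1,\dots,j$ are complete, with $j<h$. Let $K$ be the set of items with a recorded outgoing edge, and declare an error if $|K|>k$. The next stage consists of the blocks
\begin{align}
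&(P_*(v),\,b), && v\in L_*^j,\label{eq-block1}\\
&(P_w(v)+w,\,b-1), && w\in K,\ v\in L_w^j.\label{eq-block2}
\end{align}
It supplies rounds $j+1,\dots,j+b$.

The guarantees of the three designs are stated next, and proved in the subsections that follow.

\begin{theorem}[Identifiability]\label{thm-basic}
On any cascade of depth at most $h$, the basic design outputs $G^*$ after at most $n^2$ tests in $h$ stages. Moreover $f_G=f_{G^*}$, and two cascades agree on every pool if and only if they have the same visible edges.
\end{theorem}

\begin{theorem}[Adaptive pooling design]\label{thm-adaptive}
For all $n,k,h$ and $0<\epsilon\le1/3$, the adaptive design satisfies (\ref{eq-metric}) with
\[
O\left(k\log n+k^2\log(1/\epsilon)\right)
\]
noiseless tests. The implied constant is absolute.
\end{theorem}

\begin{theorem}[$t$-stage pooling design]\label{thm-stages}
For all $n,k$, $h\ge2$, $t\ge1$ and $0<\epsilon\le1/3$, the $t$-stage design satisfies (\ref{eq-metric}) under noise $\nu$ with
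\[
O\left((1-2\nu)^{-2}(4k)^{1+\lceil(h-1)/t\rceil}\log(n/\epsilon)\right)
\]
tests. The implied constant is absolute.
\end{theorem}

\subsection{Analysis of the Basic Design}
We show by induction on $\ell$, for all $w$ simultaneously, that
\begin{equation}\label{eq-layers}
L_w^\ell=\{v:d_w(v)=\ell\},
\end{equation}
and that $P_w(v)$ is a shortest $w$-free path with top $v$ for each $v\in L_w^\ell$. This is clear for $\ell=0$. Assume it for layers $0,\dots,\ell$. By Lemma \ref{lem-chain}, the first $\ell+1$ rounds record exactly the edges $w\to v$ of $G$ with $d_w(v)\le\ell$.

If $x$ enters $L_w^{\ell+1}$, then $P_w(x)$ is a $w$-free path of length $\ell+1$. Since $x$ lies in no earlier layer, $d_w(x)=\ell+1$.

Conversely, suppose that $d_w(x)=\ell+1$. Let $P+x$ be a shortest $w$-free path with top $x$, and let $v$ be the top of $P$. Then $w$ does not inhibit $v$, and minimality gives $d_w(v)=\ell$. So $v$ is a passable vertex of $L_w^\ell$. By Lemma \ref{lem-chain}(b), $P+x$ is a chain, and therefore \emph{$P$ is also $x$-free}. Hence $d_x(v)\le\ell$, and the search of $x$ has already recorded $x\to v$. Thus $x$ enters $L_w^{\ell+1}$, which completes the induction.

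A visible edge $w\to v$ gives a path of length $d_w(v)+1\le h$, so it is recorded by round $h$. Each pair $(w,v)$ with $w\in\mathcal W$ and $v\ne w$ is tested at most once. This gives at most $n^2$ tests. It also follows that two cascades with the same outcome function have the same visible edges.

It remains to prove $f_G=f_{G^*}$. Delete one invisible edge $w\to v$, fix a pool, and let $D$ be the set of vertices whose state changes. Every vertex of $D$ other than $v$ has an inhibitor in $D$. By acyclicity, every vertex of $D$ is therefore reachable from $v$ along edges inside $D$. In particular, no inhibitor of $v$ lies in $D$.

Suppose that $\rho\in D$. Then $D$ contains a path with top $v$. Since $v$ changes state while its inhibitors do not, $w$ is expressed in both cascades. The path is not $w$-free, so $w$ inhibits one of its vertices other than $v$. That vertex is silent in both cascades, a contradiction.

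Thus the deletion preserves the outcome function, and hence also the set of visible edges. Deleting the invisible edges one at a time gives $f_G=f_{G^*}$ and proves Theorem \ref{thm-basic}.

\subsection{Error Analysis of the Adaptive Design}
\subsubsection{Number of Tests}
Summing (\ref{eq-probe}) over $\lambda=\lambda^*2^{-j}$ shows that one call of \textsc{Probe} uses
\[
O\Big(\sum_{j\ge0}k2^{-j}\big(j+\log(1/\eta)\big)\Big)=O(k\log(1/\epsilon))
\]
tests. Every item moved by \textsc{Extract} changes the outcome of some pool, so it is relevant. It costs at most $\lceil\log n\rceil+1$ tests. Each hit moves at least one item, so there are at most $k$ hits. There is at most one miss per tree vertex in Step 1, and one per execution of Step 2. Hence there are at most $3k+1\le4k$ calls of \textsc{Probe}. The other tests of Steps 1 and 3, and those of the final basic design, number $O(k^2)$. These bounds hold on every run and give the total in Theorem \ref{thm-adaptive}.

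\subsubsection{Probability of a Miss}
If $w\in U$ extends a chain $P$, let $\Delta(P,w)$ be the number of items of $U$ that inhibit some vertex of $P+w$, the reporter included. This count includes $w$ and is at most $k$.

\begin{lemma}\label{lem-probe}
Suppose that $a\ge1$ items of $U$ extend the chain $P$, and let $w$ be any of them. Then \textsc{Probe}$(P)$ misses with probability at most
\[
\eta\min\left\{\Delta(P,w)^2/k^2,\ 1/a^2\right\}.
\]
\end{lemma}
\begin{IEEEproof}
Write $\Delta=\Delta(P,w)$ and take the scale with $\Delta\le\lambda<2\Delta$. With probability at least $\frac1{2\lambda}(1-\frac{\Delta}{2\lambda})\ge\frac1{4\lambda}$, the set $R$ contains $w$ and no other item counted by $\Delta$. Then $f(P\cup R)=f(P+w)\ne f(P)$. By (\ref{eq-probe}), the probability of a miss is at most $\eta\lambda^2/(16k^2)\le\eta\Delta^2/k^2$.

At scale $\lambda^*$, each of the $a$ items is the only relevant item of $R$ with probability at least $1/(4\lambda^*)$. These events are disjoint, and each gives a hit. So the probability of a miss is at most $(\eta/4)^a\le\eta/a^2$.
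\end{IEEEproof}

\subsubsection{Total Error Probability}
A call of \textsc{Probe} is \emph{crowded} if at least $\sqrt k$ items of $U$ extend its chain. A call in Step 1 is \emph{sparse} if at least one but fewer than $\sqrt k$ do. A \emph{fault} is a miss in a crowded or sparse call.

Until the first fault, two properties hold: every tree path is a chain, and every inhibitor of a processed vertex belongs to the tree. To see this, assume them when the processing of $v$ begins. The other vertices of $P(v)$ have been processed, so $P(v)$ is $x$-free for every $x$ outside the tree. In particular, this holds for every $x\in U$. The set $F$ in Step 1 satisfies $f(P(v)\cup F)\ne f(P(v))$, so it contains an inhibitor of a vertex of $P(v)$, which must be $v$. By Lemma \ref{lem-chain}(c), the item $w$ exists and extends $P(v)$. When Step 1 misses without a fault, $v$ has no inhibitor in $U$. Step 3 then attaches exactly the inhibitors of $v$ outside the tree, and their tree paths are chains.

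If no fault occurs, the final tree therefore contains all relevant items. The visible edges depend only on the subgraph induced by these items and $\rho$, so the output is $G^*$ by Theorem \ref{thm-basic}.

We now bound the probability of a fault, considering only calls with no earlier fault. By Lemma \ref{lem-probe}, a crowded call is a fault with conditional probability at most $\eta/k$. For a sparse call $i$, let $\Delta_i$ be the minimum of $\Delta(P(v),w)$ over the items $w\in U$ that extend $P(v)$, and put
\[
z_i=\max\{0,\Delta_i-2\sqrt k\}\le k .
\]
Its conditional probability of being a fault is at most
\begin{equation}\label{eq-hazard}
\eta\,\frac{(z_i+2\sqrt k)^2}{k^2}\le\eta\,\frac{2z_i+8}{k}.
\end{equation}

Suppose that call $i$ hits, that $w$ is chosen, and that the ensuing Step 2 has no fault. At the time of the call, at least $\Delta_i$ items of $U$ inhibited $v$ or $w$. Fewer than $\sqrt k$ of them inhibited $v$, and all the others extended $P(v)+w$. Fewer than $\sqrt k$ of the latter remain in $U$ when Step 2 ends, since its last call is not crowded. So at least $z_i$ items leave $U$ during these two steps.

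This argument applies to every sparse call under consideration except possibly the last. At most $k$ items ever leave $U$, so $\sum_i z_i\le2k$ on every run. The probability that a fault occurs is the expected sum of the conditional fault probabilities of these calls. By (\ref{eq-hazard}), it is at most
\[
\frac{\eta}{k}\,(2\cdot2k+8\cdot4k)=36\eta=\epsilon .
\]
This proves Theorem \ref{thm-adaptive}.

\subsection{Error Analysis of the $t$-Stage Design}
Fix a block $(B,c)$ and a set $X$ with $|X|\le c$. A test has $R\supseteq X$ with probability $q\ge(4k)^{-c}$. Given this, $R$ contains no relevant item outside $X$ with probability at least $3/4$. The observed outcome therefore equals $f(B\cup X)$ with conditional probability at least $1/2+\alpha$, where $\alpha=(1-2\nu)/4$.

Give the test the score $Y=1$ if it votes correctly, $Y=-1$ if it votes wrongly, and $Y=0$ if $R\not\supseteq X$. With $\theta=\sqrt{(1-2\alpha)/(1+2\alpha)}$ we have
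\[
\mathbb E\,\theta^{Y}\le1-q+q\sqrt{1-4\alpha^2}\le e^{-2q\alpha^2}.
\]
By Markov's inequality, the total score is nonpositive with probability at most $e^{-2q\alpha^2T_c}\le\epsilon/n^2$.

Next we check that the blocks supply the required outcomes. A pool in round $\ell$ has $\ell$ items, so the first stage supplies rounds $1,\dots,b+1$. A pool of item $w$ in rounds $j+1,\dots,j+b$ consists of a path $P_w(v)$ with $v\in L_w^j$, the item $w$, and at most $b-1$ further items. If $w\in K$, it is supplied by (\ref{eq-block2}). The search of $w$ depends on $w$ only through its recorded outgoing edges. So if $w\notin K$, its layers and paths up to layer $j$ are those of the dummy, and the pool is supplied by (\ref{eq-block1}). Thus $t$ stages suffice, since $tb+1\ge h$.

The error-free run of the basic design requests at most $n^2$ outcomes. These requests, and the pairs $(B,c)$ that serve them, are determined by $G$. The first wrong estimate, if any, answers one of these requests. The error probability is therefore at most $\epsilon$.

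Finally, every item in a layer has a recorded outgoing edge, and the layers of each search are disjoint. Over all stages there are thus at most $k$ blocks (\ref{eq-block1}) and $k^2$ blocks (\ref{eq-block2}). The number of tests is at most $T_{b+1}+kT_b+k^2T_{b-1}=O(T_{b+1})$. This proves Theorem \ref{thm-stages}.

\section{Lower Bounds for Adaptive and Multistage Pooling Designs}\label{sec4}
The bounds in this section are proved for noiseless tests. They also hold under noise, since a noiseless design can add the noise itself. The main tool says that an item is easily concealed by its own inhibitors.

Let $\mathcal A$ be a family of pools and $Z$ a sequence of items. We say that $Z$ \emph{hides} an item $q$ from $\mathcal A$ if $q$ does not occur in $Z$ and every pool of $\mathcal A$ that contains $q$ also contains an item of $Z$.

\begin{lemma}\label{lem-hide}
Let $|\mathcal A|\le A$, let $V$ be a set of $N$ items, and let $Z$ consist of $m\ge1$ independent uniform items of $V$. Let $\pi(q)$ be the probability that $Z$ hides $q$ from $\mathcal A$.

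(a) The average of $\pi(q)$ over $q\in V$ is at least $2^{-A/m}-m/N$.

(b) If $1/m\le\xi\le1$, then fewer than $\xi N$ items $q\in V$ have
\[
\pi(q)<\tfrac12\,2^{-2A/(\xi m)}-m/N .
\]
\end{lemma}
\begin{IEEEproof}
Draw $q,z_1,\dots,z_j$, with $j\ge1$, independently and uniformly from a nonempty set $X\subseteq V$. Let $\mathcal Y$ be the family of pools in $\mathcal A$ that meet $\{z_1,\dots,z_j\}$. For $y\subseteq\mathcal A$, let $\mu(y)$ be the fraction of items of $X$ that belong to no pool of $\mathcal A\setminus y$. Then $\Pr\{\mathcal Y=y\}\le\mu(y)^j$, and so
\[
A\ge H(\mathcal Y)\ge-j\,\mathbb E\log\mu(\mathcal Y)\ge-j\log\mathbb E\,\mu(\mathcal Y).
\]
Hence, with probability $\mathbb E\,\mu(\mathcal Y)\ge2^{-A/j}$, every pool containing $q$ meets $\{z_1,\dots,z_j\}$. Part (a) follows by taking $X=V$ and $j=m$, since a given item occurs in $Z$ with probability at most $m/N$.

For (b), suppose that the set $X$ of exceptional items has size at least $\xi N$. The number of entries of $Z$ in $X$ is binomial with mean at least $\xi m$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ \cite{KB}, and $\lfloor\xi m\rfloor\ge\xi m/2$. Given their positions, these entries are independent and uniform on $X$. So the average of $\pi$ over $X$ is at least $\frac12 2^{-2A/(\xi m)}-m/N$, a contradiction.
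\end{IEEEproof}

\begin{theorem}\label{thm-LBadaptive}
Let $h\ge3$, $3\le k\le n$ and $0<\epsilon\le1/3$. Every adaptive design satisfying (\ref{eq-metric}) has
\[
T=\Omega\left(k\log n+k^2\log\min\{1/\epsilon,\,2n/k\}\right).
\]
\end{theorem}
\begin{IEEEproof}
A deterministic design has at most $2^T$ outputs. Averaging over the random seed shows that $2^T$ is at least two thirds of the number of possible graphs $G^*$. There are at least $(n/k)^k$ choices of $k$ defectives. There are also $2^{\lfloor k^2/4\rfloor}$ choices of edges from $\lfloor k/2\rfloor$ fixed non-defective items to $\lceil k/2\rceil$ fixed defectives, and all these edges are visible. Since $k\log k\le k^2$, we obtain $T=\Omega(k\log n+k^2)$. This is the counting argument of \cite{GJS}, and it proves the theorem when $n<3k$.

Let $n\ge3k$ and $m=\lfloor(k-1)/2\rfloor$. Let $G_0$ have a fixed set $M$ of $m$ defectives and no other edges. Choose $p\in M$, an item $q\notin M$, and a sequence $Z$ of $m$ items outside $M$, all independently and uniformly. Form $G$ from $G_0$ by adding $q\to p$ and the edges $z\to q$ for the entries $z\ne q$ of $Z$. Then $G\in\mathcal G(n,k,3)$ and $G^*\ne G_0$.

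Fix a seed for which the design is correct on $G_0$. Such seeds have probability at least $2/3$. Let $\mathcal A_p$ consist of the pools $S$ in this run with $S\cap M=\{p\}$. All other pools have the same outcome in $G$ and $G_0$. If $Z$ hides $q$ from $\mathcal A_p$, the two runs coincide and the design errs on $G$. Since $\sum_{p\in M}|\mathcal A_p|\le T$, Lemma \ref{lem-hide}(a) and convexity give
\[
\epsilon\ge\tfrac23\left(2^{-T/m^2}-k/n\right).
\]
With $\epsilon'=\max\{\epsilon,k/n\}\le1/3$, this yields $T\ge m^2\log\frac{2}{5\epsilon'}=\Omega(k^2\log(1/\epsilon'))$.
\end{IEEEproof}

The bound for $t$ stages uses a cascade in which a pool must guess one of $m$ items at each level in order to see the next level. With well under $m^{b+1}$ tests, a stage can make $b$ consecutive correct guesses but not $b+1$. We conceal the item that would confirm the last guess, so that the next stage must make that guess again. To obtain the factor $\log n$, we must also control the rare event that this concealment succeeds in every stage. A change of measure does this.

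\begin{theorem}\label{thm-LBstages}
Let $h\ge3$, $1\le t\le2(h-1)/3$ and $b=\lceil(h-1)/t\rceil$. Consider a $t$-stage design satisfying (\ref{eq-metric}).

(a) If $4h\le k\le n$ and $\epsilon\le1/3$, then
\[
T\ge\tfrac1{18}\lfloor k/(2h)\rfloor^{b+1}.
\]

(b) If $h$ and $\gamma,\delta>0$ are fixed, $3\le k\le n^{1-\gamma}$ and $\epsilon=n^{-\delta}$, then $T=\Omega(k^{b+1}\log n)$ as $n\to\infty$.
\end{theorem}
\begin{IEEEproof}
Put $m=\lfloor k/(2h)\rfloor$ and $N=\lfloor n/h\rfloor$. In (a) we have $m\ge2$. In (b) we may assume $m\ge8t$, because otherwise $k$ is bounded and Theorem \ref{thm-LBadaptive} suffices. Note that $N\ge2m$ and $m/N\le k/n$.

It is enough to bound the error of each deterministic design on a random cascade. We may assume that the design uses at most $T$ tests on every sequence of answers, including those that no cascade produces.

{\it The levels.} The assumption on $t$ gives $b\ge2$. Set $s_1=1$ and $g_i=s_i+b$. Set $s_{i+1}=g_i-1$, unless $i\ge2$ and $g_i-1=g_{i-1}$, in which case set $s_{i+1}=g_i$. If $b\ge3$, then $g_t=t(b-1)+2\le h$, because $t(b-1)<h-1$. If $b=2$, the sequence $g_i$ is $3,4,6,7,\dots$, and $g_t=\lceil3t/2\rceil+1\le h$.

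The cascade has levels $1,\dots,g_t$. Levels $g_1,\dots,g_{t-1}$ are \emph{guarded}, and the others are \emph{open}. Whenever $s_{i+1}=g_i-1$, that level is open.

{\it The random cascade.} Fix disjoint sets $V_1,\dots,V_{g_t}$ of $N$ items each, and put $p_0=\rho$. For $j=1,\dots,g_t$ in turn, draw a uniform $m$-subset $M_j$ of $V_j$ and then a uniform $p_j\in M_j$.
\begin{itemize}
\item If level $j$ is open, every item of $M_j$ inhibits $p_{j-1}$.
\item If $j=g_i$ is guarded, next draw a sequence $Z_i$ of $m$ independent uniform items of $V_j$. The item $p_j$ inhibits $p_{j-1}$, and every other item of $M_j$ or $Z_i$ inhibits $p_j$.
\end{itemize}
The resulting cascade $G$ has at most $2mh\le k$ relevant items. Its depth is at most $h$, since the last level is open. Each relevant item has exactly one outgoing edge, so $G=G^*$. Denote the law of all these draws by $\mathbb P$.

A pool $S$ \emph{passes} level $j$ if $S\cap M_j=\{p_j\}$. If $S$ does not pass level $j$, then deleting the levels above $j$ does not change its outcome. Indeed, those levels act only through the state of $p_j$. If $p_j\notin S$, it is silent. If $S$ contains another item of $M_j$, that item has no inhibitor and is expressed. It silences $p_j$ at a guarded level, and silences $p_{j-1}$, the only target of $p_j$, at an open level.

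{\it A simulated run.} For $i<t$, let $G_i$ consist of the levels below $g_i$, and let $G_t=G$. In the simulated run, stage $i$ is answered according to $G_i$.

For $i<t$, the cascades $G_1,\dots,G_i$ are determined by the draws made before $p_{s_{i+1}}$. This is immediate if $s_{i+1}=g_i$. If $s_{i+1}=g_i-1$, it holds because the edges of an open level $j$ do not depend on $p_j$. Consequently, for every $i\le t$, the pools of stage $i$ are fixed before $p_{s_i}$ is drawn.

Let $\mathcal A_i$ be the family of pools of stage $i$ that pass the $b$ levels $s_i,\dots,g_i-1$. Given all draws before $p_j$, a fixed pool passes level $j$ with probability at most $1/m$. Therefore
\begin{equation}\label{eq-pass}
\mathbb E\sum_{i=1}^t|\mathcal A_i|\le T/m^b .
\end{equation}
For $i<t$, a pool of stage $i$ has the same outcome in $G$ and $G_i$ unless it belongs to $\mathcal A_i$ and $p_{g_i}$ is expressed when it is tested in $G$. If there is no such pool for any $i<t$, the simulated run is the true run.

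Condition on all draws before $M_{g_t}$. In the simulated run, only the outcomes of the pools in $\mathcal A_t$ remain undetermined. A correct output must identify $M_{g_t}$. Hence, for every $A$,
\begin{equation}\label{eq-last}
\Pr\{|\mathcal A_t|\le A,\ \text{simulated output correct}\}\le2^A\Big/\binom Nm .
\end{equation}

{\it Part (a).} The item $p_{g_i}$, for $i<t$, can be expressed only by a pool that passes level $g_i$. By (\ref{eq-pass}), the two runs thus differ with probability at most $T/m^{b+1}$. Also, $|\mathcal A_t|>m/2$ has probability at most $2T/m^{b+1}$. Since $\binom Nm\ge2^m$ and $m\ge2$, the right side of (\ref{eq-last}) is at most $1/2$ for $A=m/2$. The success probability is therefore at most $1/2+3T/m^{b+1}$. It reaches $2/3$ only if $T\ge m^{b+1}/18$.

{\it Part (b).} Let $\kappa=\min\{\gamma,\delta\}/(256t^2)$, and suppose that $T\le\kappa m^{b+1}\log n$. Put $A=8\kappa m\log n$.

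For $i<t$, let $E_i$ be the event that $Z_i$ hides $p_{g_i}$ from $\mathcal A_i$. On $E_1\cap\dots\cap E_{t-1}$, the simulated run is the true run. Let $\pi_i$ be the probability of $E_i$ under $\mathbb P$, given all draws before $Z_i$.

Define a law $\mathbb Q$ by the same sequence of draws, except that $Z_i$ is drawn conditionally on $E_i$ whenever $\pi_i>0$. Each $M_j$ and each $p_j$ has the same conditional distribution, given the earlier draws, as under $\mathbb P$. So (\ref{eq-pass}) and (\ref{eq-last}) hold under $\mathbb Q$ as well. For large $n$, we bound three events under $\mathbb Q$.
\begin{enumerate}
\item By (\ref{eq-pass}), some $|\mathcal A_i|$ exceeds $A$ with probability at most $1/8$.
\item The family $\mathcal A_i$ is determined before $M_{g_i}$ is drawn, and given those earlier draws, $p_{g_i}$ is uniform on $V_{g_i}$. Apply Lemma \ref{lem-hide}(b) with $\xi=1/(8t)$, noting that
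\[
\tfrac12\,2^{-16tA/m}-\tfrac mN\ge\tfrac12\,n^{-128\kappa t}-n^{-\gamma}\ge n^{-\delta/t}.
\]
It follows that, with probability at most $1/8$, some $i<t$ has both $|\mathcal A_i|\le A$ and $\pi_i<n^{-\delta/t}$.
\item By (\ref{eq-last}), the probability that $|\mathcal A_t|\le A$ and the simulated output is correct is at most $n^{(8\kappa-\gamma)m}\le1/4$.
\end{enumerate}
Let $E$ be the event that every $\pi_i$ is at least $n^{-\delta/t}$, every $E_i$ holds, and the simulated output is wrong. The three bounds give $\mathbb Q(E)\ge1/2$. On $E$ the true run errs. Moreover, the $\mathbb P$-probability of each sample point of $E$ is $\prod_{i<t}\pi_i$ times its $\mathbb Q$-probability. The error probability under $\mathbb P$ is therefore at least
\[
\tfrac12\,n^{-\delta(t-1)/t}>n^{-\delta}
\]
for large $n$. This holds for every deterministic design and contradicts (\ref{eq-metric}). So $T>\kappa m^{b+1}\log n$.
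\end{IEEEproof}

Theorems \ref{thm-stages}--\ref{thm-LBstages} give Table \ref{tab}. If $h\le k^{1-\Omega(1)}$, part (a) gives $T\ge k^{\Omega(h/t)}$ for large $k$ and $t\le2(h-1)/3$. So a number of tests polynomial in $k$ requires $\Omega(h)$ stages, even when $n=k$.

We finish with two enlargements of the model. In a \emph{threshold cascade}, the graph is acyclic, each item has a threshold in $\{1,2\}$, and an item in the pool is silent when the number of its expressed inhibitors reaches its threshold. This combines two of the directions proposed in \cite{GJS}.

In a \emph{cascade with feedback}, all thresholds are one but cycles are allowed. An item in the pool is marked expressed once all its inhibitors in the pool are marked silent. It is marked silent once one of them is marked expressed. The outcome is positive if this process ever marks a defective as expressed. This is the grounded semantics of \cite{Dung}, and it agrees with our model on acyclic graphs.

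\begin{theorem}\label{thm-limits}
Let $\ell\ge2$ be even. An adaptive design that determines the outcome function with error probability at most $1/3$ needs at least $\frac23 2^\ell-1$ tests for each of the following classes:

(a) threshold cascades on $3\ell+1$ items;

(b) cascades with feedback on $2\ell+1$ items.
\end{theorem}
\begin{IEEEproof}
Both constructions use disjoint pairs $C_1,\dots,C_\ell$, with union $C$, and an item $z$. Let $\sigma\subset C$ contain one item from each pair. In $G_\sigma$, the inhibitors of $z$ are the items of $C\setminus\sigma$, and $z$ has threshold one. The other edges do not depend on $\sigma$. Let $G_0$ be obtained by deleting all edges at $z$.

We show that $G_\sigma$ and $G_0$ differ on some pool, and differ only on pools $S$ with $S\cap C=\sigma$. The $2^\ell$ outcome functions are then distinct. A deterministic design receives the answers of $G_0$ for all but at most $T$ values of $\sigma$, so it is correct for at most $T+1$ values. Averaging over the seed gives the bound.

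(a) Add items $p_1,\dots,p_\ell$ and put $p_{\ell+1}=z$. The only defective is $p_1$. For $i\le\ell$, the item $p_i$ has threshold two, and its inhibitors are $p_{i+1}$ and the two items of $C_i$. If $|S\cap C_i|\ne1$ for some $i$, the state of $p_i$ does not depend on $p_{i+1}$, so $z$ has no effect. If $S$ meets $C\setminus\sigma$, then $z$ is silent in $G_\sigma$. Hence a difference requires $S\cap C=\sigma$. The pool $\sigma\cup\{p_1,\dots,p_\ell,z\}$ shows a difference, since the states alternate along the $p_i$.

(b) The defectives are the items of $C_1$. Both items of $C_{i+1}$ inhibit both items of $C_i$, and $z$ inhibits both items of $C_\ell$. If $S$ omits $z$ or misses some pair, the outcomes in $G_\sigma$ and $G_0$ agree. Consider any other pool. It is negative in $G_0$, because $\ell$ is even. If it meets $C\setminus\sigma$, then in $G_\sigma$ each of its items has an inhibitor in the pool, so nothing is marked and the outcome is negative. The only remaining pool is $\sigma\cup\{z\}$. In $G_\sigma$ it is a chain of odd length, and so it is positive.
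\end{IEEEproof}

\section{Conclusion}
Every detectable edge of an acyclic inhibition cascade can be learned from group tests, however deep the cascade is. At constant error probability, the optimal number of adaptive tests is $\Theta(k\log n+k^2)$, the order already required at depth two. Depth determines how many stages are needed. In the regime of Table \ref{tab}, one stage requires $\Theta(k^h\log n)$ tests, while $h-1$ stages are as good as full adaptivity up to a constant factor.

Three questions remain open.
\begin{enumerate}
\item For $2(h-1)/3<t<h-1$, we have shown only that the exponent of $k$ lies between two and three. The first such case is $h=5$, $t=3$.
\item The adaptive bounds need not match when $\log(1/\epsilon)$ is much larger than $\log(2n/k)$. The zero-error problem with $k=o(n)$ belongs to this range.
\item Partial inhibition, in which an expressed inhibitor acts only with some probability, is not covered by our noise model.
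\end{enumerate}

\end{document}
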